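# The Limits of One-Scan Data Reduction for SVM and Least Absolute Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening accelerates the support vector machine (SVM) and least absolute deviations regression (LAD) by removing non-support vectors before the solver runs. The DVI rules of Wang, Wonka and Ye use a previous solution to enclose the new one in a ball of radius $r$, and then scan the data once. We determine how far any rule can go under the same conditions. Suppose there are $l$ instances of norm at most $R$ in $\mathbb R^n$, and let $L\asymp CRl$, where $C$ is the regularization parameter. Under mild conditions, the smallest radius that can be guaranteed with probability $0.99$ after reading $m\le l/64$ instances is
$$\Theta\Big(\min\Big\{r,\ \big(\sqrt n\,Lr^2/m\big)^{1/3},\ L/\sqrt m\Big\}\Big).$$
We also show that: (1) below an explicit threshold on $m$, the DVI radius is optimal even in its leading constant; (2) above it, a new one-scan rule attains the smaller radius while storing only the surviving instances; (3) no one-scan rule, whether or not it uses a ball, improves on this rule by more than a factor $O(\log n)$. The lower bounds allow unlimited computation and hold for both SVM and LAD.

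## 1 Introduction

SVM and LAD are usually fitted along a grid of regularization parameters. At each value, an instance whose residual has a known nonzero sign contributes only a linear term to the objective. A *screening rule* tries to find these signs in advance.

Safe screening was introduced for features by El Ghaoui et al. [2] and for SVM instances by Ogawa et al. [3]. Wang, Wonka and Ye [1] derived the DVI rules from the variational inequalities of the dual problem. These rules cover SVM and LAD, work with any solver, and need one scan. Later work intersects several balls [4], or uses duality gaps [5] or ellipsoids [6], gaining accuracy from further passes over the data. Tran et al. [7] unify the known safe balls. This literature compares particular regions with each other. To our knowledge, it gives no lower bound for all one-scan rules, and no one-scan rule with a better worst-case guarantee than DVI.

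A rule that is partway through its scan has seen part of the data, and may use it. Portnoy and Koenker [8] guess the signs of LAD residuals from a subsample, under statistical assumptions. Without such assumptions, $m$ random instances locate the solution to within $O(L/\sqrt m)$ [9]; see [10] for recent sampling bounds. Faster rates are known for smooth losses with small optimal value, but they fail for nonsmooth losses in unrestricted dimension [11]. The existing guarantees therefore give a radius of order $\min\{r,L/\sqrt m\}$.

In this paper, we show that a warm start and a sample together are worth more than either alone, and we find how much more. For example, if $n$ is fixed and $r=L/\sqrt m$, both existing guarantees have order $Lm^{-1/2}$, whereas the optimal radius has order $Lm^{-2/3}$. For a full scan with $l\ge n$, the dividing line is $r\asymp CR\sqrt n$. Below it, DVI is optimal up to a logarithm. Above it, DVI can be improved polynomially.

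Several ingredients have precedents. Our estimator uses the gradient correction of SVRG and DANE [12, 13]. Reducing the error to a linear process at the optimum is also central in [14], and offset symmetrization comes from [15]. Lemma 3 iterates a projection argument from $\ell_1$ embeddings [16]. Lemma 10 adapts the moment matching used in lower bounds for estimating an $\ell_1$ norm [17].

Section 2 sets up the model. Sections 3 and 4 give the estimate and the rule. Section 5 proves the lower bounds in a general form, and Sections 6 and 7 apply them to SVM and LAD. Section 8 concludes. The longer proofs of lemmas are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{t,0\}$, and the $e_j$ are orthonormal coordinate vectors. TV is the total variation distance. The letter $c$ denotes a small positive absolute constant, which may change between occurrences.

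## 2 Basics and Motivations

Following [1], we consider
$$\min_{w\in\mathbb R^n}\ \tfrac12\|w\|^2+C\sum_{i=1}^l\varphi(t_i(w)),\qquad t_i(w)=\langle z_i,w\rangle+\bar y_i,\tag{1}$$
where $\varphi(t)=\max\{\alpha t,\beta t\}$, $\alpha<\beta$, and $\|z_i\|\le R$. SVM has $t_i(w)=1-\langle y_ix_i,w\rangle$ and $[\alpha,\beta]=[0,1]$. LAD has $t_i(w)=y_i-\langle x_i,w\rangle$ and $[\alpha,\beta]=[-1,1]$. A point $w$ is optimal if and only if there is a dual solution $\theta$ with
$$w=-C\sum_i\theta_iz_i,\qquad \theta_i\in\partial\varphi(t_i(w)).\tag{2}$$

Let $w^*$ be the solution. The sets $\mathcal R,\mathcal E,\mathcal L$ consist of the instances with $t_i(w^*)$ negative, zero and positive, respectively. The *gap* $\delta_i$ is the distance from $w^*$ to $\{w:t_i(w)=0\}$.

Suppose that primal and dual solutions $w_0\ne0$ and $\theta^0$ are known at some $0<C_0<C$. Put
$$v=\frac C{C_0}w_0,\quad o=\frac{w_0+v}2,\quad r=\frac{C-C_0}{2C_0}\|w_0\|,\quad h=(\beta-\alpha)CR,\quad L=lh.$$
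The DVI estimate [1] is $\|w^*-o\|\le r$. Hence every instance that survives DVI has gap at most $2r$.

To expose the slack in this estimate, define
$$f_i(w)=\frac{\varphi(t_i(w))-\theta_i^0t_i(w)}{(\beta-\alpha)R}.$$
Each $f_i$ is convex, nonnegative and 1-Lipschitz, and $f_i(w_0)=0$. For a nonempty set $S$ of instances, let
$$w_S=\arg\min_w\ \tfrac12\|w-v\|^2+\frac L{|S|}\sum_{i\in S}f_i(w).\tag{3}$$
When $S$ is the whole data set, (2) at $C_0$ shows that the objectives in (1) and (3) differ by a constant, so $w_S=w^*$.

**Lemma 1.** *For every nonempty $S$,*
$$\|w_S-o\|^2+\frac L{|S|}\sum_{i\in S}f_i(w_S)\le r^2.$$

*Proof.* By optimality, $v-w_S=\frac L{|S|}\sum_{i\in S}a_i'$ for some $a_i'\in\partial f_i(w_S)$. Convexity gives $f_i(w_S)\le\langle a_i',w_S-w_0\rangle$. The second term on the left is thus at most $\langle v-w_S,w_S-w_0\rangle=r^2-\|w_S-o\|^2$. ∎

DVI keeps only the first term of this inequality. Our improvement comes from the second.

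**Definition 2.** A *procedure* is given $n,l,R,C_0,C,w_0,\theta^0$. It reads instances one at a time, in any adaptive or random order, with unlimited time and memory.

- An *$m$-estimator* reads at most $m$ instances and outputs a point $\hat w$. It has *radius $\varepsilon$ at level $\eta$* if $\Pr(\|\hat w-w^*\|\le\varepsilon)\ge1-\eta$ on every data set consistent with its input.
- A *one-scan rule* reads each instance once. At any time, it may discard an instance it has read by declaring it a member of $\mathcal R$ or of $\mathcal L$. Instances read but not discarded are *held*. The rule is *$\eta$-safe* if, on every consistent data set, all its declarations are correct with probability at least $1-\eta$.

A rule could hold everything and then solve (1), but this would save nothing. We therefore judge a rule by the gaps of the instances it holds. For a rule that decides on each instance immediately, as DVI does, these are the instances sent to the solver. The answer is governed by
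$$\rho(m)=\min\Big\{r,\ \Big(\frac{\sqrt n\,Lr^2}m\Big)^{1/3},\ \frac L{\sqrt m}\Big\},\qquad \rho(l)=\min\big\{r,\ (\sqrt n\,hr^2)^{1/3},\ h\sqrt l\big\}.$$

## 3 Estimation of the Optimal Solution from a Sample

The factor $\sqrt n$ comes from the following inequality, whose right side does not depend on the number of rows.

**Lemma 3.** *Let $A\in\mathbb R^{m\times n}$ have rows of norm at most 1, and let $\xi$ be a standard Gaussian vector. For every $\mu>0$,*
$$\mathbb E\sup_{\|u\|\le1}\big(\langle\xi,Au\rangle-\mu\|Au\|_1\big)\le 8\sqrt n/\mu.$$

We use it through its consequence for sampling. For $0<\eta<1$, write $D=\sqrt n+\log(1/\eta)$.

**Lemma 4.** *Let $a_1,\dots,a_l\in\mathbb R^n$ have norm at most 1 and mean $\bar a$. Let $S$ be a uniformly random set of $m$ indices, and fix $0<\lambda\le1$. With probability at least $1-\eta$, every $u\in\mathbb R^n$ satisfies*
$$\sum_{i\in S}\langle\bar a-a_i,u\rangle\le2\lambda\sum_{i\in S}|\langle a_i,u\rangle|+\frac{288D}\lambda\|u\|.$$

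The proofs are in Appendices A and B. We can now bound the error of (3).

**Theorem 5.** *Let $S$ be a uniformly random set of $m$ instances. With probability at least $1-\eta$,*
$$\|w_S-w^*\|\le\rho_\eta(m):=\min\Big\{2r,\ 31\Big(\frac{DLr^2}m\Big)^{1/3},\ \frac{L\big(1+\sqrt{2\log(1/\eta)}\big)}{\sqrt m}\Big\}.$$

*Proof.* The three bounds are deterministic numbers, so it suffices to prove each separately. The first follows from Lemma 1.

Choose $a_i\in\partial f_i(w^*)$ with $v-w^*=L\bar a$, independently of $S$. Put $u=w_S-w^*$, and take $a_i'$ as in the proof of Lemma 1. Monotonicity of subgradients gives $\langle a_i'-a_i,u\rangle\ge0$. Hence
$$\|u\|^2=\frac Lm\sum_{i\in S}\langle\bar a-a_i',u\rangle\le X:=\frac Lm\sum_{i\in S}\langle\bar a-a_i,u\rangle.\tag{4}$$

In particular, $\|u\|\le LG$, where $G=\|\bar a-\frac1m\sum_{i\in S}a_i\|$. For sampling with replacement, $\mathbb EG\le m^{-1/2}$, and the bounded differences inequality gives $\mathbb Ee^{xG}\le\exp(x/\sqrt m+x^2/(2m))$ for $x>0$. By (F4) in Appendix B, this also holds without replacement. Markov's inequality yields the third bound.

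For the second bound, convexity and nonnegativity give $[\langle a_i,u\rangle]_+\le f_i(w_S)$. Using $|t|=2[t]_+-t$ and Lemma 1, we get
$$\frac Lm\sum_{i\in S}|\langle a_i,u\rangle|\le2r^2+X-\langle v-w^*,u\rangle\le3r^2+X.\tag{5}$$
The last step uses $-\langle v-w^*,w_S-w^*\rangle\le\frac14\|v-w_S\|^2\le r^2$.

Let $\sigma=(DLr^2/m)^{1/3}$ and $\lambda=48\sigma^2/r^2$. If $\lambda>1/4$, then $2r<31\sigma$ and we are done. Otherwise, Lemma 4 and (5) give, with probability at least $1-\eta$,
$$X\le6\lambda r^2+\frac X2+\frac{288DL}{m\lambda}\|u\|.$$
By (4), $\|u\|^2\le576\sigma^2+12\sigma\|u\|$. This implies $\|u\|\le31\sigma$. ∎

## 4 The Proposed One-Scan Rule

We scan the data in uniformly random order. Let $S_j$ consist of the first $2^j$ instances, for $0\le j\le j_*=\lfloor\log_2l\rfloor$. Put $\eta_j=\eta2^{j-j_*-1}$ and $\rho_j=\rho_{\eta_j}(2^j)$. Every instance first receives the DVI test. An instance $i$ that survives it and arrives at a position in $(2^j,2^{j+1}]$ then receives the test
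$$t_i(w_{S_j})<-2\rho_j\|z_i\|\ \Rightarrow\ i\in\mathcal R,\qquad t_i(w_{S_j})>2\rho_j\|z_i\|\ \Rightarrow\ i\in\mathcal L.$$
When $i$ is discarded, we replace $f_i$ by its declared affine piece in all later uses of (3). The discarded instances are thus summarized by one vector, and the rule solves $O(\log l)$ problems on held instances only.

**Corollary 6.** *This rule is $\eta$-safe. For any $\kappa\in(0,1)$, with probability at least $1-\eta$, all but $\lceil\kappa l\rceil$ of the instances that it keeps have gap $O(\rho(l))$. The implied constant depends only on $\kappa$ and $\eta$.*

*Proof.* By Theorem 5, with probability at least $1-\eta$, the exact minimizers satisfy $\|w_{S_j}-w^*\|\le\rho_j$ for all $j$. Assume this event.

The radii are nonincreasing, so $w^*$ and all later minimizers lie within $2\rho_j$ of $w_{S_j}$. They also lie in the DVI ball, by Lemma 1. Suppose the rule has computed the minimizers up to $w_{S_j}$ correctly. Then each discarded instance has its declared strict sign at $w^*$ and at the next minimizer. The affine replacements leave the next objective unchanged near its minimizer, so by strong convexity that minimizer is computed correctly too. Safety follows by induction.

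An instance kept at stage $j$ has gap at most $3\rho_j$. After position $\lceil\kappa l\rceil$, we have $2^j\ge\kappa l/2$ and $\eta_j\ge\kappa\eta/4$, which gives the claim. ∎

A failure cannot corrupt the final answer unnoticed. If the declared signs hold at the solution of the reduced problem, then (2) certifies that it equals $w^*$. This check can share the scan made for the next grid value.

## 5 Lower Bounds for the General Formulation

Throughout this section, $n\ge4$. Lemma 1 suggests that a warm start leaves behind a problem with total loss about $r^2$. We prove lower bounds for such problems, and later show that SVM and LAD contain all of them.

**Definition 7.** A *hinge system* with parameters $(N,k,H,\bar r)$ is a list of $N$ pairs $(b_i,g_i)\in\mathbb R\times\mathbb R^k$ with
$$\|g_i\|\le H,\qquad |b_i|\le H\bar r,\qquad \sum_i[b_i]_+\le\bar r^2.$$
Its solution $u^*$ minimizes $\frac12\|u\|^2+\sum_i[b_i+\langle g_i,u\rangle]_+$. The *value* of pair $i$ is $b_i+\langle g_i,u^*\rangle$.

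**Definition 8.** Let $0<s\le1/2$. An *$s$-encoding* maps the hinge systems with some fixed $N\ge l/32$ and
$$k=n-2,\qquad H=sh/4,\qquad \bar r=r\sqrt{1-s^2}$$
to data sets for (1), with the following properties.

1. Each pair determines $\nu$ instances, called its *carriers*, where $\nu\in\{1,2\}$ is fixed. The other instances do not depend on the system.
2. The solution at $C_0$ is $w_0$. It has a dual solution $\theta^0$ that does not depend on the system and is constant on the carriers.
3. $w^*=w_1+u^*$, for a fixed $w_1$ and a fixed isometric identification of $\mathbb R^k$ with a subspace of $\mathbb R^n$.
4. Each pair has a designated *principal* carrier. If the pair has value $x$, this carrier has a residual of the same sign as $x$ at $w^*$, and a gap of at least $|x|/h$.

We use two preliminary observations.

**Shuffling.** Permute the carriers uniformly among their positions, which leaves $\theta^0$ unchanged. However a procedure chooses positions, the first $m$ carriers it reads form a uniform ordered sample, independent of the system and of its coins. If it reads fewer, we show it extra ones. Call a pair *exposed* if one of its carriers is in this sample. For every $K$,
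$$\Pr(K\text{ given pairs are all exposed})\le\nu^K\Big(\frac m{\nu N}\Big)^K=(m/N)^K.\tag{6}$$

**Scales.** For any parameters $(N,k,H,\bar r)$, put $k'=\min\{k,N\}$ and
$$\varrho=\min\{\bar r,(\sqrt kH\bar r^2)^{1/3},H\sqrt N\},\quad B=\max\Big\{1,\Big\lfloor\frac\varrho{2H\sqrt{k'}}\Big\rfloor\Big\},\quad\gamma=\frac\varrho{8B\sqrt{k'}}.$$
Whether $k'=k$ or $k'=N$, we have $\varrho^3\le\sqrt{k'}H\bar r^2$. Hence $B\varrho^2\le\bar r^2$, and
$$\gamma\le H/2,\qquad\gamma^2B\le H\bar r,\qquad k'B^2\le\max\{k',N/4\},\qquad k'B^3\gamma^2\le\bar r^2.\tag{7}$$

### 5.1 Lower bounds for balls

**Theorem 9.** *Let $1\le m\le l/64$, and suppose an $m$-estimator has radius $\varepsilon$ at level $\eta\le1/100$.*

1. *If a $\frac12$-encoding exists, then $\varepsilon\ge c\,\rho(m)$.*
2. *If an $s$-encoding exists and $m\le cs^3\min\{l,\sqrt nL/r,L^2/r^2\}$, then $\varepsilon\ge(1-s)r$.*
3. *If an $s$-encoding exists, $\eta=0$ and $r\le sL/256$, then $\varepsilon\ge(1-s)r$.*

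Part 1 matches Theorem 5. Part 3 shows that no improvement over DVI is possible without a failure probability.

*Proof.* Projecting $\hat w-w_1$ onto $\mathbb R^k$ gives an estimate $\hat u$ of $u^*$ with no larger error.

For $M\le N$, let $J=\lfloor N/M\rfloor$. We can encode a system with parameters $(M,k,JH,\bar r)$ by replacing each pair $(b,g)$ with $J$ copies of $(b/J,g/J)$. Here and below, we pad with zero pairs as needed. After shuffling, each original pair is exposed with probability at most $Jm/N\le m/M$. Also,
$$JH\ge\frac{NH}{2M}\ge\frac{sL}{256M}.\tag{8}$$

*Part 1.* Take $M=2m$ and the scales for $(M,k,JH,\bar r)$. By (8), $\varrho\ge c\rho(m)$. For each $j\le k'$, use the $B^2$ pairs
$$(\gamma^2B,\ -\gamma\sigma_{ji}e_j),\qquad i=1,\dots,B^2,$$
with independent uniform signs $\sigma_{ji}$. This is a hinge system by (7).

Let $X_j=\sum_i\sigma_{ji}$. The objective separates over coordinates. On $[-\gamma B,\gamma B]$, its $j$th part is $\frac12u_j^2-\gamma X_ju_j$ plus a constant, and outside this interval it increases with $|u_j|$. Thus $u_j^*$ is $\gamma X_j$ clipped to the interval. We may clip $\hat u_j$ in the same way.

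We have $\mathbb Eu_j^*=0$. Since $\min\{x,1\}\ge x-x^2/4$ and $\mathbb EX_j^4\le3B^4$, we also have $\mathbb E(u_j^*)^2\ge\gamma^2B^2/4$. Expand $u_j^*$ in products of the signs. Conditioning on the exposed signs retains only the products whose signs are all exposed, and each nonconstant product is retained with probability at most $1/2$. By Parseval's identity,
$$\mathbb E(u_j^*-\hat u_j)^2\ge\gamma^2B^2/8.$$

Put $E=\sum_{j\le k'}(u_j^*-\hat u_j)^2$ and $E_0=k'\gamma^2B^2=\varrho^2/64$. Then $E\le4E_0$ and $\mathbb EE\ge E_0/8$. Hence $E>E_0/16$ with probability at least $1/64>\eta$, and so $\varepsilon\ge\varrho/32$.

*Part 2.* Take $M=\lceil2m/s\rceil$, $d=\min\{k,M\}$ and $\gamma_0=\bar r/\sqrt d$. The hypothesis and (8) give $M\le N$ and $\gamma_0\le JH$. Use the pairs $(\gamma_0^2,-\gamma_0\sigma_je_j)$ for $j\le d$, with independent uniform signs. Then $u_j^*=\gamma_0\sigma_j$.

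By Markov's inequality, at least $(1-s)d$ of these pairs are unexposed with probability at least $1/2$. Given everything the estimator sees, the sum of $\sigma_j\hat u_j$ over unexposed $j$ is nonpositive with probability at least $1/2$. When both events occur,
$$\|u^*-\hat u\|^2\ge(1-s)\bar r^2\ge(1-s)^2r^2.$$

*Part 3.* Run the estimator on the zero system, without shuffling. Some fixed set of $N'\ge N/2$ pairs goes entirely unread with positive probability. Replace all these pairs by $(\bar r^2/N',\mp(\bar r/N')e_1)$. Both choices are hinge systems, because $\bar r/N'\le64r/l\le H$. Their solutions are $\pm\bar re_1$. With positive probability, the estimator gives the same output on both, so $\varepsilon\ge\bar r$. ∎

### 5.2 Lower bounds for arbitrary rules

Theorem 9 does not yet constrain every rule. To classify an instance, a rule needs only one linear functional of $w^*$, which could be much easier to estimate than $w^*$ itself. The next lemma moves the uncertainty of many coordinates into one direction.

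**Lemma 10.** *Let $k\ge2$ and $N\ge8$. There are distributions $P_+$ and $P_-$ on hinge systems, and a fixed set of at least $N/2$ pairs called probes, with the following properties.*

1. *Under $P_-$, with probability at least $0.99$, all probes have value at most $-cH\varrho/\log k$.*
2. *Under $P_+$, with probability at least $0.99$, all probes have nonnegative value.*
3. *Let $T$ be a random set of indices, independent of the system, that contains any $K$ given indices with probability at most $24^{-K}$, for every $K$. The TV distance between the two laws of $(b_i,g_i)_{i\in T}$, averaged over $T$, is at most $1/4$.*

The proof is in Appendix C.

**Theorem 11.** *Suppose a $\frac12$-encoding exists and $l$ exceeds an absolute constant. For every $\frac1{100}$-safe one-scan rule, there is a data set on which the following holds with probability at least $2/3$. At some moment, the rule holds at least $cl$ non-support vectors, each with gap at least $c\,\rho(l)/\log n$.*

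*Proof.* Encode a system drawn from $P_\pm$ and shuffle the carriers. Stop the rule just before it reads carrier number $m+1$, where $m=\lfloor N/24\rfloor$. Let $F$ be the event that it has by then declared the principal carrier of some probe to be in $\mathcal R$.

Safety and Lemma 10(2) give $P_+(F)\le0.02$. The event $F$ is determined by the coins, the ordered sample of carriers, and the exposed pairs. Thus (6) and Lemma 10(3) give $P_-(F)\le0.27$.

Principal carriers of probes make up at least a quarter of all carriers. By Chebyshev's inequality, at least $m/8$ of them have been read, except with probability $16/m\le0.01$.

Under $P_-$, with probability at least $0.7$, this count is reached, $F$ does not occur, the rule makes no error, and the conclusion of Lemma 10(1) holds. These carriers then belong to $\mathcal R$, and none has been discarded. Their gaps are at least $cH\varrho/(h\log k)\ge c\rho(l)/\log n$. Averaging yields a fixed data set with the same guarantee. ∎

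## 6 Lower Bounds for SVM

To apply Section 5 to SVM, it remains to construct an encoding.

**Lemma 12.** *For SVM, an $s$-encoding exists whenever $l\ge8$, $C\le2C_0$, and*
$$\frac2{sR}\le\|w_0\|\le\sqrt{C_0l/20}.\tag{9}$$

The proof is in Appendix D. For fixed $s$, both inequalities in (9) are natural up to constants. Every SVM solution satisfies $\|w_0\|^2\le C_0l$, by (2). If $\|w_0\|<1/(2R)$, then DVI already discards every instance.

**Corollary 13 (SVM).** *Let $n\ge4$, $C_0<C\le2C_0$, and let $w_0$ be any vector with $4/R\le\|w_0\|\le\sqrt{C_0l/20}$. For $1\le m\le l/64$, the optimal worst-case radius at level $1/100$ is $\Theta(\rho(m))$, where $L=CRl$. Theorem 11 applies as well. Under (9), so do parts 2 and 3 of Theorem 9.*

## 7 Lower Bounds for LAD

Two absolute values can reproduce a hinge on a bounded set, so the SVM encoding transfers to LAD.

**Lemma 14.** *For LAD, an $s$-encoding exists whenever $l\ge16$, $C\le2C_0$, and*
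$$0<\|w_0\|\le sC_0Rl/60.\tag{10}$$

*Proof.* Put $R'=2/(s\|w_0\|)$ and $\mu=R/R'$. By (10), Lemma 12 applies to SVM with $\lfloor l/2\rfloor$ instances, norm bound $R'$, and parameters $2\mu C_0$ and $2\mu C$. This SVM has the same $r$ and $h$ as the LAD problem, and its encoding has $N=\lfloor l/16\rfloor\ge l/32$.

Let $Y=3R'\|w_0\|$. Replace each SVM vector $\bar x=yx$ by the two LAD instances $(\mu\bar x,\mu)$ and $(-\mu\bar x,-\mu Y)$. If $l$ is odd, add the instance $(0,1)$ with dual value 1. The first residual is $\mu$ times the SVM residual, and the second is negative on the DVI ball.

If the SVM instance has dual value $\theta$, give the two LAD instances the values $2\theta-1$ and $-1$. Then (2) for SVM implies (2) for LAD, with the same primal solution, at both parameters. SVM carriers have $\theta^0=0$, so both resulting carriers have dual value $-1$ at $C_0$. We take the first as principal. ∎

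Every LAD solution satisfies $\|w_0\|\le C_0Rl$, so (10) loses only a constant for fixed $s$.

**Corollary 15 (LAD).** *Let $n\ge4$, $C_0<C\le2C_0$, and let $w_0$ be any vector with $0<\|w_0\|\le C_0Rl/120$. For $1\le m\le l/64$, the optimal worst-case radius at level $1/100$ is $\Theta(\rho(m))$, where $L=2CRl$. Theorem 11 applies as well. Under (10), so do parts 2 and 3 of Theorem 9.*

## 8 Conclusion

We have determined, up to constants, how far the DVI ball can shrink after part of the data has been read. For arbitrary one-scan rules, the smallest gap that can be resolved is $\min\{r,(\sqrt n\,hr^2)^{1/3},h\sqrt l\}$, up to a factor $O(\log n)$. Whether this logarithm is necessary remains open.

The bounds are worst-case, and we have not optimized the constants or tested the rule experimentally. They concern rules that classify instances during one scan. They do not cover rules with additional scans, or other reductions such as merging duplicate instances.

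## References

1. J. Wang, P. Wonka, J. Ye. Scaling SVM and least absolute deviations via exact data reduction. arXiv:1310.7048.
2. L. El Ghaoui, V. Viallon, T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.
3. K. Ogawa, Y. Suzuki, I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. ICML, 2013.
4. K. Ogawa, Y. Suzuki, S. Suzumura, I. Takeuchi. Safe sample screening for support vector machines. arXiv:1401.6740.
5. A. Shibagaki, M. Karasuyama, K. Hatano, I. Takeuchi. Simultaneous safe screening of features and samples in doubly sparse modeling. arXiv:1602.02485.
6. G. Mialon, A. d'Aspremont, J. Mairal. Screening data points in empirical risk minimization via ellipsoidal regions and safe loss functions. arXiv:1912.02566.
7. T.-L. Tran, C. Elvira, H.-P. Dang, C. Herzet. One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640.
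8. S. Portnoy, R. Koenker. The Gaussian hare and the Laplacian tortoise. Statist. Sci., 1997.
9. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
10. M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.
11. N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
12. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
13. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
14. D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
15. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
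16. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990. See also M. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, STOC, 2015.
17. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999. See also T. Cai, M. Low, Ann. Statist., 2011.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
19. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
20. R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.
21. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963. For vectors, see D. Gross, V. Nesme, arXiv:1001.2738.

## Appendix A. Proof of Lemma 3

We use the Gaussian Poincaré inequality.

**(F1)** [18] For Lipschitz $F$, $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.

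For $j\ge1$, put $\mu_j=2^{-j}\mu$, $\tau_j=16/\mu_j^2$, and $P_j=A(\tau_jI+A^TA)^{-1}A^T$. Then $0\preceq P_j\preceq I$. If $\sigma_1,\sigma_2,\dots$ are the singular values of $A$, we have
$$(P_j^2)_{ii}\le(P_j)_{ii}\le\frac1{\tau_j},\qquad\|A^T(I-P_j)\|_F^2=\sum_a\frac{\sigma_a^2\tau_j^2}{(\tau_j+\sigma_a^2)^2}\le\frac{n\tau_j}4.\tag{11}$$

Define $x_0=\xi$ and $y_j=P_jx_{j-1}$, and obtain $x_j$ by soft thresholding:
$$(x_j)_i=\operatorname{sgn}((y_j)_i)\,\big[|(y_j)_i|-\mu_j\big]_+.$$
Each $x_j$ and $y_j$ is an odd, 1-Lipschitz function of $\xi$, and hence has mean zero.

We claim that $\mathbb Ex_jx_j^T\preceq16^{-j}I$. This is clear for $j=0$. If it holds for $j-1$, then (11) and Chebyshev's inequality give
$$\Pr(|(y_j)_i|\ge\mu_j)\le\frac{16^{1-j}}{\tau_j\mu_j^2}=16^{-j}.$$
Fix a vector $a$. If $|(y_j)_i|<\mu_j$ at some $\xi$, then $(x_j)_i$ vanishes near $\xi$. Therefore, almost everywhere,
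$$\|\nabla\langle a,x_j\rangle\|^2\le\sum_ia_i^2\,\mathbf 1\{|(y_j)_i|\ge\mu_j\}.$$
Now (F1) gives $\mathbb E\langle a,x_j\rangle^2\le16^{-j}\|a\|^2$, which proves the claim.

For every $T$,
$$\xi=\sum_{j\le T}(I-P_j)x_{j-1}+\sum_{j\le T}(y_j-x_j)+x_T.$$
The middle sum has $\ell_\infty$ norm at most $\mu$. The supremum in the lemma is thus at most
$$\sum_{j\le T}\|A^T(I-P_j)x_{j-1}\|+\|A^Tx_T\|.$$
Take expectations and let $T\to\infty$. By the claim and (11), the result is at most $\sum_{j\ge1}4^{1-j}\sqrt{n\tau_j}/2=8\sqrt n/\mu$. ∎

## Appendix B. Proof of Lemma 4

We need three more known results.

**(F2)** [19] For Lipschitz $F\ge0$, let $QF(x)=\inf_y\{F(y)+\frac12\|x-y\|^2\}$. Then $\mathbb Ee^{QF(\xi)}\le e^{\mathbb EF(\xi)}$.

**(F3)** (Sudakov–Fernique [20]) Suppose two continuous Gaussian processes on a compact set have the same means, and the increments of the first have no larger variances than those of the second. Then the first has no larger expected supremum.

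**(F4)** [21] The expectation of a continuous convex function of a sum of $m$ vectors sampled from a finite list is no larger without replacement than with replacement.

Define
$$W=\sup_{\|u\|\le1}\sum_{i\in S}\big(\langle\bar a-a_i,u\rangle-2\lambda|\langle a_i,u\rangle|\big).$$
By Markov's inequality and homogeneity in $u$, it suffices to prove
$$\mathbb Ee^{\lambda W/18}\le e^{16\sqrt n}.\tag{12}$$
Since $W$ is convex in the vector of multiplicities of the sample, (F4) lets us use independent indices $i_1,\dots,i_m$.

Write $x_j=\langle a_{i_j},u\rangle$, and let $x_j'$ be the same quantity for an independent sample. Put $\psi(x)=x+\lambda|x|$. The $j$th summand of $W$ is the expectation, over the second sample, of
$$\psi(x_j')-\psi(x_j)-\lambda|x_j'|-\lambda|x_j|.$$
Apply Jensen's inequality, exchange the two samples according to independent uniform signs $\epsilon_j$, and separate them by the Cauchy–Schwarz inequality. This gives
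$$\mathbb Ee^{\lambda W/18}\le\mathbb E\exp\Big(\frac\lambda9\sup_{\|u\|\le1}\sum_j\big(\epsilon_j\psi(x_j)-\lambda|x_j|\big)\Big).$$

Fix the sample. By Jensen's inequality, replacing $\epsilon_j$ with $\sqrt{\pi/2}\,\xi_j$ can only increase the right side. The function $\phi=\sqrt{\pi/2}\,\psi/3$ is 1-Lipschitz and vanishes at zero. With $\mu=\lambda/3$, the resulting bound is $\mathbb Ee^{\mu V_\mu(\xi)}$, where
$$V_\mu(\xi)=\sup_{\|u\|\le1}\sum_j\big(\xi_j\phi(x_j)-\mu|x_j|\big).$$

Let $F=\mu V_{\mu/2}$. For each $u$ in the unit ball, completing the square gives
$$QF(\xi)\ge\sum_j\Big(\mu\xi_j\phi(x_j)-\frac{\mu^2}2\phi(x_j)^2-\frac{\mu^2}2|x_j|\Big).$$
Since $\phi(x_j)^2\le|x_j|$, we get $QF\ge\mu V_\mu$. Thus (F2) gives $\mathbb Ee^{\mu V_\mu}\le\exp(\mu\,\mathbb EV_{\mu/2})$. Finally, (F3) allows us to replace $\phi(x_j)$ by $x_j$ in $\mathbb EV_{\mu/2}$, and Lemma 3 bounds the result by $16\sqrt n/\mu$. This proves (12). ∎

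## Appendix C. Proof of Lemma 10

**Parameters.** If $k'$ exceeds a large absolute constant, let $K$ be the least even integer with $2^K\ge4k'$, and let $d=\lfloor k'/(4K)\rfloor$. We choose the constant so that $d\ge6400K^2$. Otherwise, let $K=2$ and $d=1$. In both cases, using (7),
$$d+1\le dK\le k',\quad2dKB^2\le N/2,\quad d2^{-K}\le\tfrac14,\quad\sqrt{d/(k'K)}\ge c/\log k.\tag{13}$$

**Hidden signs.** For each $j\le d$, take signs $\sigma_{j1},\dots,\sigma_{jK}$ with sum $X_j$. Under $P_\pm$, these $d$ vectors are independent and uniform subject to $(-1)^{X_j/2}=\mp1$. This condition fixes the product of the $K$ signs.

Let $X$ be a sum of $K$ unconditioned uniform signs. Put $p_0=\Pr(X=0)\in[1/\sqrt{2K},1/2]$, and
$$\mu=\mathbb E\big[|X|-\tfrac12\big]_+,\qquad Z=\frac1d\sum_j\big[|X_j|-\tfrac12\big]_+-\mu.$$
Extracting the coefficient of $x^{K/2}$ from $(1+x)^K\cdot(-x)/(1+x)^2$ gives
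$$\sum_{i\ge1}(-1)^ii\binom K{K/2-i}=-\binom{K-2}{K/2-1}.$$
Hence $\mathbb E[(-1)^{X/2}|X|]=-p_0K/(K-1)$. Also, $\mathbb E[(-1)^{X/2}\mathbf 1\{X\ne0\}]=-p_0$. It follows that
$$\mathbb E_\pm Z=\pm\Delta,\qquad\Delta=p_0\Big(\frac K{K-1}-\frac12\Big)\in\Big[\frac1{\sqrt{8K}},\frac34\Big].$$

Call the outcome *typical* if $|Z-\mathbb E_\pm Z|\le\Delta/2$. When $K=2$, $Z$ is constant under each distribution. Otherwise, $\operatorname{Var}Z\le2K/d$, so the outcome is atypical with probability at most $64K^2/d\le0.01$.

**The system.** We use coordinates $u_0,\dots,u_d$, and put $b=\gamma^2B/2$ and $\tau=\gamma/(2\sqrt d)$. There are three kinds of pairs.

- For each $(j,a)$, there is a *block* of $B^2$ pairs $(b,\tau e_0-\gamma\varsigma e_j)$. Given the hidden signs, the blocks are independent, and the signs $\varsigma$ in a block are uniform subject to having sum $\sigma_{ja}B$.
- There are $dKB^2$ *counterweights* $\big(b,-\tau(1-\frac\mu{KB})e_0\big)$.
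- All remaining pairs are *probes* $(0,He_0)$.

By (7), (13) and $0\le\mu\le K$, this is a hinge system with at least $N/2$ probes.

**The solution without probes.** Assume a typical outcome. Let $\omega$ be the fraction of $j$ with $X_j\ne0$, and put $Y=Z/(4+\omega)$ and $a_*=\frac12+Y$. Then $|Y|<1/2$. We claim that the solution is
$$u_0=2\gamma B\sqrt d\,Y,\qquad u_j=\gamma Ba_*\operatorname{sgn}X_j.$$

At this point, all counterweights have positive value. A block pair has value $\gamma^2Ba_*(1-\varsigma\operatorname{sgn}X_j)$, which is zero if $\varsigma=\operatorname{sgn}X_j$ and positive otherwise. Start with all multipliers $\theta_i=1$. For each $j$ with $X_j\ne0$, reduce the multipliers of its zero-valued pairs by a total of $B(|X_j|-a_*)$. This is possible because there are at least $B|X_j|$ such pairs.

Coordinate $j\ge1$ of $-\sum_i\theta_ig_i$ is now $\gamma Ba_*\operatorname{sgn}X_j$. Its coordinate $0$ is
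$$\tau B\Big(\sum_j[|X_j|-a_*]_+-d\mu\Big)=\tfrac12\gamma B\sqrt d\,(Z-\omega Y)=u_0.$$
These are the optimality conditions, so the claim holds.

**Parts 1 and 2.** For a typical outcome under $P_-$, (13) gives
$$u_0\le-\gamma B\sqrt d\,\Delta/5\le-c\varrho/\log k.$$
The probes are inactive at this point, so adding them does not change the solution. Their value is $Hu_0$, which proves part 1.

For a typical outcome under $P_+$, the solution without probes has $u_0>0$. If the solution with probes had $u_0<0$, it would be a local, hence global, minimizer without them. This contradiction proves part 2.

**Part 3.** Fix $T$, and consider a block with $t$ pairs in $T$. Let $Q_+$ and $Q_-$ be the laws of their signs given the block's hidden sign. Each is the law of $t$ draws without replacement from $B^2$ signs with mean $\pm1/B$.

Suppose $t\le B^2/2$. The conditional mean of each draw is the average of the remaining signs, which form a uniform sample of size at least $B^2/2$. Its second moment is therefore at most $1/B^2+2/B^2$. A sign with mean $x$ has relative entropy at most $x^2$ with respect to a uniform sign. By the chain rule, $Q_\pm$ has relative entropy at most $3t/B^2$ with respect to uniform signs. Pinsker's inequality and the triangle inequality give
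$$\mathrm{TV}(Q_+,Q_-)\le\sqrt{6t/B^2}.$$
This bound is trivial for $t>B^2/2$.

Now fix $j$, and let $t_1,\dots,t_K$ be the counts for its blocks. The two parity mixtures differ by the signed measure $\pm2\bigotimes_{a=1}^K\frac12(Q_+^{(a)}-Q_-^{(a)})$. Their TV distance is thus at most $\prod_a\sqrt{6t_a/B^2}$. The assumption on $T$ gives $\mathbb E\prod_at_a\le(B^2/24)^K$. By Jensen's inequality, the expected distance is at most $2^{-K}$. Summing over the $d$ independent coordinates and using (13) proves part 3. ∎

## Appendix D. Proof of Lemma 12

Write $W=\|w_0\|$ and $N=\lfloor l/8\rfloor$. The assumptions give $r\le W/2$ and $W^2\le0.8\,C_0N$.

Choose a vector $f$ of length $\bar r$ whose angle with $w_0$ is $\arcsin s$, and put $w_1=w_0+f$. Identify $\mathbb R^k$ with the orthogonal complement of the plane spanned by $w_0$ and $f$. Let $p,q$ be the dual basis in this plane:
$$\langle p,w_0\rangle=\langle q,f\rangle=1,\qquad\langle p,f\rangle=\langle q,w_0\rangle=0.$$
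Then $\|p\|=1/(sW)\le R/2$ and $\|q\|=1/(s\bar r)$. Taking inner products with $w_0$ and $f$ gives
$$v-w_1=\zeta p+\bar r^2q,\qquad0\le\zeta\le2rW.\tag{14}$$

Let $\theta_i\in[0,1]$ be optimal multipliers of the hinge system, so that $u^*=-\sum_i\theta_ig_i$. Put $\omega=\bar r^2/(CN)\le0.2$. The following table defines the vectors $\bar x=yx$ and the dual values. The labels $y$ may all be taken to be $1$.

| Copies | $\bar x$ | Residual at $w_0$ | Dual at $C_0$ | Residual at $w_1+u^*$ | Dual at $C$ |
|---|---|---|---|---|---|
| one per pair | $p-(b_iq+g_i)/C$ | $0$ | $0$ | $(b_i+\langle g_i,u^*\rangle)/C$ | $\theta_i$ |
| $N$ | $(1+\omega)p-\omega q$ | $-\omega$ | $0$ | $0$ | $\theta'$ |
| $3N$ | $p$ | $0$ | $1$ | $0$ | $1-\theta''$ |
| $l-5N$ | $(w_0/C_0-3Np)/(l-5N)$ | positive | $1$ | positive | $1$ |

The residuals in the last row are positive because $\langle w_0,w\rangle/C_0\le1.5W^2/C_0<3N$ at both points.

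**Norms.** The first row has norm at most $R/2+2H/(sC)=R$. The second has norm at most $1.6\|p\|$, since $\omega\|q\|=\bar r/(sCN)\le0.4\|p\|$. The last has norm at most $\|p\|+W/(3C_0N)\le2\|p\|$. All norms are therefore at most $R$.

**Optimality at $C_0$.** The last two rows give $C_0\sum\theta^0\bar x=w_0$, and the dual values agree with the signs of the residuals. Hence (2) holds.

**Optimality at $C$.** Let $\Gamma=\sum_i\theta_ib_i$. Then $\Gamma\le\sum_i[b_i]_+\le\bar r^2$, and
$$\Gamma=\|u^*\|^2+\sum_i[b_i+\langle g_i,u^*\rangle]_+\ge0.$$
Define
$$\theta'=1-\frac\Gamma{\bar r^2},\qquad\theta''=\frac{\zeta+C\sum_i\theta_i+CN(1+\omega)\theta'}{3CN}.$$
Both lie in $[0,1]$, because the numerator of $\theta''$ is at most $2CN+1.25W^2\le3CN$. Summing over the table and using (14),
$$C\sum(\theta-\theta^0)\bar x=u^*-\zeta p-\bar r^2q=w_1+u^*-v.$$
Since $C\sum\theta^0\bar x=v$, condition (2) holds at $w_1+u^*$.

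The instances in the first row are the carriers, with $\nu=1$. Their residuals at $w^*$ are the values of their pairs divided by $C$, and their norms are at most $R$. As $h=CR$, all four properties of Definition 8 hold. ∎
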